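# MINIMAX RATES FOR INVERSE SPECTRAL DENSITY MATRICES OF HIGH-DIMENSIONAL LOCALLY STATIONARY GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

Zhang and Wu (2021) bounded the element-wise error in estimating a time-varying inverse spectral density matrix by $\kappa^2$ times their rate for the spectral density, where $\kappa$ bounds the matrix $\ell_1$ norm of the inverse. We determine the minimax rate over their Gaussian class when the dimension $p$ and sample size $T$ satisfy $p\ge T^{3/2}$ and $\log(pT)\lesssim T$. Their rate for the spectral density is optimal, but the factor $\kappa^2$ is not. If the dependence decay exponent $\alpha$ is less than 1, the correct factor is $\kappa^{3/2}$. A phase transition occurs at $\alpha=1$. For $\alpha>1$, spectral troughs create a second term with factor $\kappa^{3/2+\alpha/(6\alpha+1)}$, or $\kappa^{7/4}$ for stationary processes. These rates, capped at the trivial bound $\kappa$, are attained by constrained $\ell_1$ minimization tuned to the class. For nonlinear processes with $q\ge4$ moments, the upper bound holds with an extra factor $(pT^9)^{1/q}\log^2(pT)$.

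*MSC2020 subject classifications.* Primary 62M15; secondary 62C20, 62M10.

*Key words and phrases.* High-dimensional time series, locally stationary processes, minimax lower bound, inverse spectral density, Hanson–Wright-type inequalities.

## 1. Introduction

The inverse spectral density matrix describes the linear dependence between two component series once all other components have been removed. It underlies graphical models for stationary time series (Dahlhaus (2000)) and for nonstationary ones (Basu and Subba Rao (2023)).

Several high-dimensional estimates have been studied in the stationary case. Fiecas et al. (2019) used the constrained $\ell_1$ minimization of Cai, Liu and Luo (2011). Deb, Kuceyeski and Basu (2024) analyzed a complex graphical lasso, and Deb, Kim and Basu (2026) considered inference. Wang, Shen and Zhou (2026) allowed polynomially decaying dependence, under bounded eigenvalues and an irrepresentability condition. Optimality is better understood for independent observations; see Ren et al. (2015), Cai, Liu and Zhou (2016) and, for time-varying models, Lu, Kolar and Liu (2018).

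We work in the framework of Zhang and Wu (2021). The observations $X_1,\dots,X_T\in\mathbb R^p$ have the form

$$X_t=X_t(t/T),\qquad X_t(u)=G(u,\mathcal F_t),\qquad \mathcal F_t=(\dots,\varepsilon_{t-1},\varepsilon_t),\tag{1.1}$$

where the $\varepsilon_t$ are i.i.d. random elements, $\mathbb EX_t(u)=0$, and

$$\max_{j\le p}\|X_{0j}(u)-X_{0j}(u')\|_2\le\mathcal K|u-u'|,\qquad u,u'\in[0,1].\tag{1.2}$$

Let $F(u,\theta)$ be the spectral density matrix of $(X_t(u))_t$, and suppose that $\Omega(u,\theta)=F(u,\theta)^{-1}$ has matrix $\ell_1$ norm at most $\kappa$. Consider Gaussian processes with $\mathcal K=1$ and dependence decay exponent $\alpha$, and put $n=T/\log(pT)$. With the best tuning, Theorem 5.1 of Zhang and Wu (2021) gives the element-wise rate $\kappa^2n^{-2\alpha/(6\alpha+3)}$. We know of no sharper bound, and no lower bound, under these assumptions.

We show that, for $p\ge T^{3/2}$, $n\ge1$ and $\kappa$ larger than a constant, the minimax rate is the minimum of $\kappa$ and

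$$\begin{cases}\kappa^{3/2}\,n^{-2\alpha/(6\alpha+3)},&\alpha<1,\\[2pt] \kappa^{3/2}\,n^{-2\alpha/(6\alpha+3)}+\kappa^{3/2+\alpha/(6\alpha+1)}\,n^{-2\alpha/(6\alpha+1)},&\alpha>1.\end{cases}\tag{1.3}$$

The theorems also cover $\alpha=1$, general $\mathcal K$, and a separate bound on the entries of $\Omega$.

For independent Gaussian vectors with bounded condition number, Cai, Liu and Zhou (2016) already showed that the factor $\kappa^2$ can be reduced. Time series bring two further difficulties. First, the smoothing bias must be controlled relative to the size of the spectrum in each direction. Second, the directions that determine $\Omega$ may have a small spectrum only on a narrow band of frequencies. Frequencies outside such a trough carry little information, however fast the dependence decays. This produces the second term in (1.3). Peaks and troughs that sharpen with the sample size were studied for scalar series by Dahlhaus (1988).

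Section 2 defines the classes of processes. Section 3 gives the lower and upper bounds. Section 4 presents the deviation inequality behind the upper bound. Proofs are in the Appendix.

We use the following notation. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $\|X\|=\|X\|_2$ and $\mathcal P_t=\mathbb E(\cdot|\mathcal F_t)-\mathbb E(\cdot|\mathcal F_{t-1})$. The $\ell_q$ norm of a vector is $|w|_q$, and $e_j$ is the $j$th unit vector. For a matrix, $|A|_\infty=\max_{i,j}|a_{ij}|$, $|A|_{\ell_1}=\max_j\sum_i|a_{ij}|$, and $A^\dagger$ is the conjugate transpose. Let $\iota=\sqrt{-1}$, $p,T\ge2$ and $\ell=\log(pT)$. Positive constants $c,C$ may change between occurrences. They depend only on $\alpha$, and also on $q$ in statements involving $q$.

## 2. High-dimensional locally stationary processes

Let $X_t'(u)$ be obtained from $X_t(u)$ by replacing $\varepsilon_0$ with an independent copy. Following Wu (2005) and Zhang and Wu (2021), define for $\alpha>0$

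$$\delta_{t,q,j}=\sup_u\|X_{tj}(u)-X'_{tj}(u)\|_q,\qquad \Phi_{q,\alpha}=\max_{j\le p}\,\sup_{k\ge0}\,(k+1)^\alpha\sum_{t\ge k}\delta_{t,q,j}.$$

The spectral density matrix is $F(u,\theta)=(2\pi)^{-1}\sum_l\mathbb E[X_0(u)X_l(u)^\top]e^{-\iota l\theta}$.

For $\mathcal K\ge0$ and $1\le\omega\le\kappa$, let $\mathcal M_q$ be the class of processes satisfying (1.1), (1.2), $\Phi_{q,\alpha}\le1$ and

$$|\Omega(u,\theta)|_{\ell_1}\le\kappa,\qquad|\Omega(u,\theta)|_\infty\le\omega\qquad\text{for all }u,\theta.$$

Let $\mathcal G$ consist of the members of $\mathcal M_2$ for which $X_1,\dots,X_T$ are jointly Gaussian. The classes are nonasymptotic, so $G$ may depend on $T$ and $p$. When $\omega=\kappa$ the second constraint is redundant, and $\mathcal G$ is the class in Theorem 5.1(ii) of Zhang and Wu (2021), normalized by $\Phi_{2,\alpha}\le1$.

The relevant scale is

$$\sigma=\sqrt\omega/\kappa\in(0,1].$$

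A column $w$ of $\Omega$ with $\ell_1$ norm $\kappa$ and diagonal entry $\omega$ satisfies $w^\dagger Fw=\sigma^2|w|_1^2$. We must therefore resolve spectra as small as $\sigma^2$. Define the *trough width*

$$\nu(\sigma)=\begin{cases}\sigma^{1/\alpha},&\alpha<1,\\ \sigma/\log(e/\sigma),&\alpha=1,\\ \sigma,&\alpha>1.\end{cases}$$

**EXAMPLE 2.1 (A spectral trough).** Let $\xi_t,\zeta_t$ be i.i.d. standard normal. The process $\sigma\xi_t+\zeta_t-\zeta_{t-1}$ has spectral density $(\sigma^2+|1-e^{\iota\theta}|^2)/(2\pi)$, which is of order $\sigma^2$ only for $|\theta|\lesssim\sigma$. Its dependence adjusted norm is bounded for every $\alpha$. This is why $\nu$ stops growing once $\alpha>1$.

Writing $\nu=\nu(\sigma)$, put

$$\eta(\sigma)=\max\Big\{\Big(\frac\ell T\Big)^{\frac{\alpha}{2\alpha+1}},\ \Big(\frac{\mathcal K\ell}T\Big)^{\frac{2\alpha}{6\alpha+3}},\ \Big(\frac\ell{\nu T}\Big)^{\frac12},\ \Big(\frac{\mathcal K\ell}{\nu T}\Big)^{\frac{2\alpha}{6\alpha+1}}\Big\}.\tag{2.1}$$

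Equivalently, with $1/0=\infty$, $\eta(\sigma)$ is the solution of

$$T\eta^2\,\big(1\wedge\eta^{1+1/(2\alpha)}/\mathcal K\big)\,\big(\eta^{1/\alpha}\wedge\nu\big)=\ell.\tag{2.2}$$

The two factors in parentheses are the usable bandwidths in time and in frequency. The minimax rate will be

$$\mathcal R=\omega\wedge\kappa\sqrt\omega\,\eta(\sigma)=\omega\,\{1\wedge\eta(\sigma)/\sigma\}.$$

## 3. Estimation of inverse spectral density matrices

The lower bound holds already for one entry, at one time and one frequency.

**THEOREM 3.1.** *There exist $c,\omega_0,T_0>0$, depending only on $\alpha$, with the following property. If $T\ge T_0$, $p\ge T^{3/2}$, $(1\vee\mathcal K)\ell\le T$ and $\omega_0\le\omega\le\kappa$, then*

$$\inf_{\check\Omega}\sup_{\mathcal G}\mathbb P\big(|\check\Omega_{11}-\Omega_{11}(\tfrac12,0)|\ge c\mathcal R\big)\ge\tfrac13,\tag{3.1}$$

$$\inf_{\check F}\sup_{\mathcal G}\mathbb P\big(|\check F-F(\tfrac12,0)|_\infty\ge c\,\eta(1)\big)\ge\tfrac13,\tag{3.2}$$

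*where the infima are over all estimates based on $X_1,\dots,X_T$. The same holds for $\mathcal M_q$, $q\ge2$, with constants depending also on $q$.*

Theorem 4.2 and Corollary 4.4 of Zhang and Wu (2021) give the rate $\sqrt{m\ell/M}+m^{-\alpha}+\mathcal KM\sqrt m/T$ for $F$, where $m$ and $M$ are the lag and time window widths. Its minimum over $m$ and $M$ has order $\eta(1)$. By (3.2), that result cannot be improved.

For the upper bound we use a flat-top lag window (Politis and Romano (1995)). Let $\mu$ be the uniform distribution on $\{-m,\dots,m\}$ and let $K=\mathbf 1_{\{-4m,\dots,4m\}}*\mu*\mu*\mu$. Then $K_l=1$ for $|l|\le m$ and $K_l=0$ for $|l|>7m$. Put $t_u=1\vee\lceil Tu\rceil$. Let $I(u)\subset[1,T]$ be a set of $M$ consecutive integers that contains $t_u$ and depends only on $t_u$. Define

$$\hat F(u,\theta)=\frac1{2\pi M}\sum_{s,t\in I(u)}K_{t-s}X_sX_t^\top e^{-\iota(t-s)\theta}.\tag{3.3}$$

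Let the $j$th column of $\hat\Omega(u,\theta)$ be any solution of the convex program

$$\min_{w\in\mathbb C^p}|w|_1\quad\text{subject to}\quad|\hat F(u,\theta)w-e_j|_\infty\le\lambda,\tag{3.4}$$

or zero if the program is infeasible.

**THEOREM 3.2.** *Let $\eta=\eta(\sigma)$ and let $C_0$ be a sufficiently large constant.*

*(i) For the class $\mathcal G$, put $\delta=C_0\eta/\sigma$.*

*(ii) For the class $\mathcal M_q$, $q\ge4$, put $\delta=C_0\ell^2(pT^9)^{1/q}\eta/\sigma$.*

*If $\delta>1/2$, take $\hat\Omega=0$. Otherwise use (3.3) and (3.4) with*

$$m=\big\lceil\eta^{-1/\alpha}\vee\nu(\sigma)^{-1}\big\rceil,\qquad M=\big\lfloor T(1\wedge\eta^{1+1/(2\alpha)}/\mathcal K)\big\rfloor,\qquad\lambda=5\delta\omega/\kappa.$$

*Then, for every process in the class, with probability at least $1-1/T$,*

$$\sup_{u\in[0,1]}\max_\theta|\hat\Omega(u,\theta)-\Omega(u,\theta)|_\infty\le21\,\omega\,(1\wedge\delta).$$

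*In case (i) the right-hand side is at most $C\mathcal R$.*

The bound also holds for the Hermitian estimate $(\hat\Omega+\hat\Omega^\dagger)/2$.

**COROLLARY 3.3.** *Under the conditions of Theorem 3.1, the minimax rate over $\mathcal G$ is $\mathcal R$ for every $\alpha>0$. If $\omega=\kappa$ and $n=T/\ell$, it is of the order of the minimum of $\kappa$ and the following quantity.*

| | $\alpha<1$ | $\alpha>1$ |
|---|---|---|
| $\mathcal K=1$ | $\kappa^{3/2}n^{-\frac{2\alpha}{6\alpha+3}}$ | $\kappa^{3/2}n^{-\frac{2\alpha}{6\alpha+3}}+\kappa^{\frac32+\frac\alpha{6\alpha+1}}n^{-\frac{2\alpha}{6\alpha+1}}$ |
| $\mathcal K=0$ | $\kappa^{3/2}n^{-\frac{\alpha}{2\alpha+1}}$ | $\kappa^{3/2}n^{-\frac{\alpha}{2\alpha+1}}+\kappa^{7/4}n^{-1/2}$ |

We now discuss how the parameters enter, taking $\omega=\kappa$ for simplicity.

*Effect of dependence.* Let $\mathcal K=1$. The bound of Zhang and Wu (2021) is $o(\kappa)$ when $\kappa=o(n^{2\alpha/(6\alpha+3)})$. By Corollary 3.3, an error $o(\kappa)$ is attainable exactly when

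$$\kappa=o(n^{4\alpha/(6\alpha+3)})\quad(\alpha<1),\qquad\kappa=o(n^{4\alpha/(8\alpha+1)})\quad(\alpha>1).$$

The trough term dominates for $n^{4/(6\alpha+3)}\ll\kappa\ll n^{4\alpha/(8\alpha+1)}$. This range is nonempty precisely when $\alpha>1$.

*Effect of local stationarity.* Condition (1.2) yields Hölder continuity of the spectrum in time, with exponent $2\alpha/(2\alpha+1)$. Accordingly, we replace the bias term $\mathcal KM\sqrt m/T$ by $(\mathcal KM/T)^{2\alpha/(2\alpha+1)}$. This does not change the rate for $F$. It is needed in the trough regime, where $m$ is much larger than $\eta^{-1/\alpha}$.

*Effect of moments and dimension.* If $T^{3/2}\le p\le T^a$, the lower and upper bounds over $\mathcal M_q$ differ by at most $T^{(a+9)/q}$ and logarithms. The Gaussian exponents are thus the limits, as $q\to\infty$, of those for general nonlinear processes. For small $q$, Theorem 3.2(ii) need not improve on Theorem 5.1(i) of Zhang and Wu (2021).

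*The choice of $\lambda$.* The usual analysis takes $\lambda\ge\kappa|\hat F-F|_\infty$, so that the columns of $\Omega$ are feasible in (3.4). This costs one of the two factors $\kappa$. In the Gaussian case our $\lambda$ has order $\sqrt\kappa\,\eta$, and the proof does not require the columns of $\Omega$ to be feasible.

## 4. A relative Hanson–Wright-type inequality

Theorem 3.2 rests on a bound for all quadratic forms of $\hat F-F$:

$$|w^\dagger(\hat F-F)w|\le\delta\,\big(w^\dagger Fw+\sigma^2|w|_1^2\big)\qquad\text{for all }w\in\mathbb C^p.\tag{4.1}$$

Bounds with an $\ell_1$ tolerance are familiar as restricted eigenvalue conditions; see Basu and Michailidis (2015) and Oliveira (2016). The version below includes the bias and assumes nothing about the eigenvalues of $F$. Define

$$\eta_{m,M}=m^{-\alpha}+(\mathcal KM/T)^{2\alpha/(2\alpha+1)}+\sqrt{m\ell/M}.$$

**THEOREM 4.1.** *Assume (1.1) and (1.2). Let $0<\sigma\le1$, $m\ge1/\nu(\sigma)$, $M\le T$ and $\eta_{m,M}\le\sigma$. With probability at least $1-1/T$, (4.1) holds simultaneously for all $(u,\theta)$ in each of the following cases.*

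*(i) The observations are jointly Gaussian, $\Phi_{2,\alpha}\le1$, and $\delta=C\eta_{m,M}/\sigma$.*

*(ii) $\Phi_{q,\alpha}\le1$ for some $q\ge4$, and $\delta=C\ell^2(pT^9)^{1/q}\eta_{m,M}/\sigma\le1$.*

The passage to the inverse is deterministic. It does not require $\hat F$ to be positive semidefinite.

**PROPOSITION 4.2.** *Let $F$ be positive definite, and let $\Omega=F^{-1}$ satisfy $|\Omega|_{\ell_1}\le\kappa$ and $|\Omega|_\infty\le\omega$. Let $\hat F$ be Hermitian and satisfy (4.1) with $\sigma=\sqrt\omega/\kappa$ and $0<\delta\le1/2$. Then (3.4) with $\lambda=5\delta\omega/\kappa$ is feasible, and $|\hat\Omega-\Omega|_\infty\le21\delta\omega$.*

## 5. Concluding remarks

For Gaussian locally stationary processes with $p\ge T^{3/2}$ and $(1\vee\mathcal K)\ell\le T$, we have found the minimax rate for the inverse spectral density matrix up to constants. Faster decay of dependence makes the spectrum smoother, but beyond $\alpha=1$ it does not widen the troughs. For large $\kappa$ the troughs determine the rate.

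Three questions are not settled here: the rate for smaller $p$, the exact rate under a fixed number of moments, and adaptation to unknown $\alpha,\mathcal K,\kappa,\omega$.

## APPENDIX A: PROOF OF THEOREM 3.1

We hide a white noise in a spectral trough and let a random set of other coordinates depend weakly on it. Mixing over sparse supports is a standard device for independent data; see Cai and Zhou (2012) and Ren et al. (2015). Here the coupling must also satisfy (1.2), and it must be invisible without the coordinate that has the trough. We achieve both with a time-varying orthogonal filter, of the kind used in normalized lattice filters (Gray and Markel (1975)).

For arbitrary $1\le\omega\le\kappa$ we first construct processes that meet the constraints up to constants. Step 6 removes these constants.

**Step 1: parameters.** The function $\eta(\cdot)$ is continuous and nonincreasing, and $\eta(1)\le1$. Let $\bar\sigma$ be the smallest number in $[\sigma,1]$ with $\eta(\bar\sigma)\le\bar\sigma$. In this appendix write $\eta=\eta(\bar\sigma)$ and $\nu=\nu(\bar\sigma)$. Then $\mathcal R=\omega\eta/\bar\sigma$. For a small constant $c_0$, put

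$$m=\eta^{-1/\alpha},\quad h=\frac{\eta}{\mathcal K\sqrt m},\quad s=\Big\lceil\frac1{\bar\sigma\eta}\Big\rceil,\quad\tau=c_0\eta\sqrt s,\quad k=\Big\lceil\frac1{\omega\bar\sigma^2}\Big\rceil,\quad D=\bar\sigma\sqrt k.$$

Here $m\ge1$ need not be an integer, and $h=\infty$ if $\mathcal K=0$. We have

$$c_0^2\eta/\bar\sigma\le\tau^2\le2c_0^2,\qquad\omega^{-1}\le D^2\le2,\qquad\omega\sqrt k\le2\kappa,\tag{A.1}$$

and (2.2) becomes

$$T(h\wedge1)\,\eta^2\,(m^{-1}\wedge\nu)=\ell.\tag{A.2}$$

In particular, $T(h\wedge1)\ge1$. Since $\nu\le\bar\sigma$, also $\bar\sigma\eta^2\ge1/T$, and hence $(\bar\sigma\eta)^3\ge(\bar\sigma\eta^2)^2\ge T^{-2}$. It follows that

$$k\le s\le2T^{2/3}\le2p^{4/9}.\tag{A.3}$$

Let $d(z)=1-z$ if $\alpha\ne1$. If $\alpha=1$, let

$$d(z)=(1-z)\{1-\log(1-z)\}=1-\sum_{l\ge2}\frac{z^l}{l(l-1)}.$$

In both cases $d(1)=0$, and the absolute coefficients from lag $l$ onward sum to $O((l+1)^{-\alpha})$. Set

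$$f(\theta)=1+|d(e^{\iota\theta})|^2/\bar\sigma^2,\qquad J=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{f(\theta)}.$$

Then

$$m^{-1}\wedge J\le C(m^{-1}\wedge\nu).\tag{A.4}$$

For $\alpha<1$ this holds because $m^{-1}\le\nu$. For $\alpha>1$, direct integration gives $J\le C\bar\sigma$. For $\alpha=1$, use $|d(z)|\ge|1-z|\log(e/|1-z|)$ on the unit circle. The range $|\theta|\le\sqrt{\bar\sigma}$ contributes at most $C\nu$ to $J$, and the rest contributes at most $C\bar\sigma^{3/2}\le C\nu$.

**Step 2: the filter.** Let $p'=p-k-1$. Fix $s$ disjoint subsets of $\{1,\dots,p'\}$, each of size $N=\lfloor p'/s\rfloor$. Let $S$ contain one index from each subset, and put $v=s^{-1/2}\mathbf 1_S$.

The innovation at time $t$ consists of independent standard normal variables $\xi_{t0},\dots,\xi_{t,k+1}$ and an independent standard normal vector $\zeta_t\in\mathbb R^{p'}$. Put $\xi_t=k^{-1/2}\sum_{i=1}^k\xi_{ti}$ and $\zeta_t^v=v^\top\zeta_t$. Let $\rho=e^{-1/m}$, let $g(u)=(1-|u-\frac12|/h)_+$ for $u\in\mathbb R$, and let

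$$\phi_i=\phi_i(u)=\arcsin\{\tau m^{-1/2}g(u-i/T)\}.$$

Define

$$U_t(u)=\zeta_t^v\cos\phi_0+\sin\phi_0\sum_{l\ge1}\Big(\prod_{i=1}^{l-1}\rho\cos\phi_i\Big)\Big(\sqrt{1-\rho^2}\,\xi_{t-l}-\rho\,\zeta^v_{t-l}\sin\phi_l\Big).$$

We claim that the variables $U_t=U_t(t/T)$ are i.i.d. standard normal. With $\psi_t=\phi_0(t/T)$, they satisfy

$$U_t=\zeta^v_t\cos\psi_t+x_{t-1}\sin\psi_t,\qquad x_t=\rho(x_{t-1}\cos\psi_t-\zeta_t^v\sin\psi_t)+\sqrt{1-\rho^2}\,\xi_t,$$

where $(x_t)$ is the causal solution bounded in $L^2$. The recursion gives

$$\operatorname{Var}x_t-1=\rho^2\cos^2\psi_t\,(\operatorname{Var}x_{t-1}-1),$$

so $\operatorname{Var}x_t=1$. Consequently $\operatorname{Var}U_t=1$ and $\operatorname{Cov}(x_t,U_t)=0$. By induction, $\operatorname{Cov}(x_t,U_r)=0$ for all $t\ge r$. Thus $\operatorname{Cov}(U_t,U_r)=0$ for $t>r$, which proves the claim.

Write

$$U_t(u)=\zeta_t^v+\sum_{l\ge0}\{a_l(u)\zeta^v_{t-l}+b_l(u)\xi_{t-l}\}.$$

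Note that $1-\rho^2\asymp1/m$. The functions $\sin\phi_i$ and $\cos\phi_i$ have Lipschitz constants at most $\tau/(h\sqrt m)$ and $C\tau^2/(hm)$, respectively. Therefore

$$|a_l|+|b_l|\le\frac{C\tau}me^{-l/m},\qquad\operatorname{Lip}(a_l)+\operatorname{Lip}(b_l)\le\frac{C\tau}{hm}\Big(1+\frac lm\Big)e^{-l/m}.\tag{A.5}$$

For small $c_0$, the transfer functions $a=1+\sum_la_le^{\iota l\theta}$ and $b=\sum_lb_le^{\iota l\theta}$ satisfy $|a-1|\le1/2$ and $|b|\le C\tau$. Moreover,

$$b(\tfrac12,0)\ge\frac{\tau\sqrt{1-\rho^2}}{\sqrt m}\sum_{l\ge0}\Big(\rho\sqrt{1-\tau^2/m}\Big)^l\ge c\tau.\tag{A.6}$$

**Step 3: the processes.** Let $Y_t$ be the result of applying the causal filter $d$ to $(\xi_{t,k+1})_t$. Define $X_t(u)=\omega^{-1/2}Z_t(u)$, where

$$Z_{t1}=\xi_{t0},\qquad Z_{t,1+i}=\xi_{ti}+k^{-1/2}(\xi_{t0}+Y_t/\bar\sigma)\quad(1\le i\le k),$$

and the last $p'$ coordinates of $Z_t(u)$ are $E_t(u)/D$, with

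$$E_t(u)=\zeta_t+v\{U_t(u)-\zeta_t^v\}.$$

Let $\mathbb P_v$ be the law of the observations. The null model, with law $\mathbb P_0$, is obtained by setting $\tau=0$.

Recall that $\omega D^2\ge1$ and $\tau|v|_\infty=c_0\eta$. By (A.5), for each fixed $q$,

$$\Phi_{q,\alpha}\le C(1+\eta m^\alpha)\le C.$$

The Lipschitz constant in (1.2) is at most $Cc_0\eta/(h\sqrt m)=Cc_0\mathcal K\le\mathcal K$.

**Step 4: the inverse spectral density.** Let $r_1=(-1,k^{-1/2}\mathbf 1^\top,0)^\top$ and $r_2=(0,0,Dv^\top)^\top$, with blocks of sizes $1,k,p'$. Then

$$H_t:=r_1^\top Z_t=\xi_t+Y_t/\bar\sigma,\qquad r_2^\top Z_t(u)=U_t(u).$$

The remaining components of $Z_t$ are its first coordinate, the part of the second block orthogonal to $\mathbf 1$, and the part of the third block orthogonal to $v$. They are independent white noises, and they are independent of $(H,U)$. Hence

$$\frac{\Omega}{2\pi\omega}=\operatorname{diag}\Big\{1,\ I_k-\frac{\mathbf 1\mathbf 1^\top}k,\ D^2(I_{p'}-vv^\top)\Big\}+(r_1,r_2)\,\Sigma^{-1}(r_1,r_2)^\top,$$

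where

$$\Sigma=\begin{pmatrix}f&\bar b\\b&|a|^2+|b|^2\end{pmatrix}.$$

Since $f\ge1$, we have $\det\Sigma\ge f|a|^2$. The diagonal entries of $\Sigma^{-1}$ are therefore at most $C$, and its off-diagonal entries have modulus at most $C\tau$. Thus $|\Omega|_\infty\le C\omega$. Using $|xy^\top|_{\ell_1}=|x|_1|y|_\infty$, we also obtain

$$|\Omega|_{\ell_1}\le C\omega(\sqrt k+\tau D\sqrt s)=C\omega\sqrt k\,(1+c_0\bar\sigma\eta s)\le C\kappa.$$

At $\theta=0$ we have $f=1$, so $\Omega_{11}=2\pi\omega(2+|b/a|^2)$. Under the null model this equals $4\pi\omega$. By (A.1) and (A.6), every alternative satisfies

$$\Omega_{11}(\tfrac12,0)-4\pi\omega\ge c\,\omega\tau^2\ge c\,c_0^2\,\mathcal R.\tag{A.7}$$

**Step 5: indistinguishability.** Only the joint law of $H=(H_1,\dots,H_T)^\top$ and $E_t=E_t(t/T)$, $t\le T$, differs between the models. The remaining components are independent of these and have a fixed law. By Step 2, the $E_t$ are i.i.d. standard normal vectors under every model. The covariance matrix $V$ of $H$ is also the same under every model. It is Toeplitz with symbol $f$, so $V\succeq I_T$. Finally,

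$$\operatorname{Cov}(E_t,H_r)=A_{tr}\,v,\qquad A_{tr}=b_{t-r}(t/T)\mathbf 1\{r<t\}.$$

Let $\beta_1,\dots,\beta_T$ be the singular values of $AV^{-1/2}$, a matrix that does not depend on $v$. The absolute row and column sums of $A$ are at most $C\tau$. Hence $\beta_i\le1/2$ for small $c_0$.

Fourier inversion and the Cauchy–Schwarz inequality give $y_r^2\le J\,y^\top Vy$ for all $y\in\mathbb R^T$. Therefore $|V^{-1}|_\infty\le J$. By (A.5), each row $A_t$ of $A$ satisfies

$$A_tV^{-1}A_t^\top\le|A_t|_2^2\wedge J|A_t|_1^2\le C\tau^2(m^{-1}\wedge J).$$

A row vanishes unless $g(t/T)>0$, so at most $3T(h\wedge1)$ rows are nonzero. By (A.2) and (A.4),

$$\sum_i\beta_i^2\le Cc_0^2\,s\,\ell.\tag{A.8}$$

Rotate $V^{-1/2}H$ and the time index of $(E_t)$ by the singular vectors of $AV^{-1/2}$. This gives $T$ independent Gaussian vectors in $\mathbb R^{1+p'}$, with covariance matrices $I+\beta_iB_v$, where $B_v=\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}$. Gaussian integration yields

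$$\mathbb E_0\Big[\frac{d\mathbb P_v}{d\mathbb P_0}\frac{d\mathbb P_{v'}}{d\mathbb P_0}\Big]=\prod_i\det(I-\beta_i^2B_vB_{v'})^{-1/2}=\prod_i(1-\beta_i^2\,v^\top v')^{-1}.$$

Now $v^\top v'=|S\cap S'|/s$ and $\ell\le2\log p$. By (A.8), the product is at most $p^{|S\cap S'|/18}$ if $c_0$ is small enough. Fix such a $c_0$.

Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_v$. For independent uniform choices of $S$ and $S'$, the overlap $|S\cap S'|$ is binomial with parameters $s$ and $1/N$. By (A.3),

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le(1+p^{1/18}/N)^s\le\exp(Cp^{-1/18}).$$

For $T\ge T_0$ the total variation distance is thus at most $1/3$. Every test of $\mathbb P_0$ against $\bar{\mathbb P}$ then has an error probability of at least $1/3$. Comparing an estimate with the midpoint of the gap (A.7) gives the inequality in (3.1) over the constructed family.

**Step 6: normalization.** The constructed processes satisfy $\Phi_{q,\alpha}\le C_1$, $|\Omega|_{\ell_1}\le C_1\kappa$ and $|\Omega|_\infty\le C_1\omega$ for some $C_1\ge1$. Take $\omega_0=C_1^3$. Apply the construction to $(\kappa/\omega_0,\omega/\omega_0)$ and divide the processes by $C_1$. They then lie in the required class, and by (2.1) the rate $\mathcal R$ changes only by a constant factor. This proves (3.1).

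For (3.2), use the construction with $\kappa=\omega=1$, so that $k=D=1$ and $\eta=\eta(1)$. Consider the entry of $F(\frac12,0)$ that links the second coordinate to a third-block coordinate indexed by $S$. It vanishes under the null model. Under $\mathbb P_v$ it equals $b(\frac12,0)/(2\pi\sqrt s)\ge c\eta(1)$. Step 5 and division by $C_1$ complete the proof. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

Write $\eta=\eta_{m,M}$. The assumptions imply $m\le M$ and $T^{-1}\le\eta^2\le\sigma^2\le1$. For fixed $(u,\theta)$, write $I=I(u)$ and define the norm

$$N(w)=\{w^\dagger F(u,\theta)w+\sigma^2|w|_1^2\}^{1/2}.$$

We repeatedly use $\eta|w|_1\le(\eta/\sigma)N(w)$. All integrals are over $|\vartheta-\theta|\le\pi$.

**Step 1: second-order estimates.** We have $X_t(u)=\sum_{k\ge0}\mathcal P_{t-k}X_t(u)$ and $\|\mathcal P_{t-k}X_{tj}(u)\|\le\delta_{k,2,j}$. For fixed $k$ the projections are orthogonal in $t$. Hence, for complex weights $y_t$,

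$$\Big\|\sum_{t\in I}y_tX_{tj}\Big\|\le|y|_2,\qquad\Big\|\sum_{t\in I}y_t\{X_{tj}-X_{tj}(u)\}\Big\|\le C\eta|y|_2.\tag{B.1}$$

To prove the second bound, split the lags at an integer $k_0\ge1$. The lags $k\ge k_0$ contribute at most $2k_0^{-\alpha}|y|_2$. By (1.2),

$$\sum_k\|\mathcal P_{t-k}\{X_{tj}-X_{tj}(u)\}\|^2\le(\mathcal KM/T)^2.$$

By the Cauchy–Schwarz inequality, the lags $k<k_0$ therefore contribute at most $\sqrt{k_0}\,(\mathcal KM/T)|y|_2$. Now optimize over $k_0$.

Put

$$D_s(\vartheta)=\sum_{k=0}^m\mathcal P_sX_{s+k}(u)e^{\iota k\vartheta},\qquad a_w(\vartheta)=\|w^\dagger D_0(\vartheta)\|.$$

If the sum ran over all $k\ge0$, then $\mathbb ED_0D_0^\dagger$ would equal $2\pi F(u,\vartheta)$. Also, since $m\ge1/\nu(\sigma)$,

$$\sum_{k\le m}k\,\delta_{k,2,j}\le\sum_{i=1}^m(i+1)^{-\alpha}\le C\sigma m.$$

These two facts give

$$|a_w(\vartheta)-\{2\pi w^\dagger F(u,\vartheta)w\}^{1/2}|\le\eta|w|_1,\qquad|a_w(\vartheta)-a_w(\theta)|\le C\sigma m|\vartheta-\theta|\,|w|_1,\tag{B.2}$$

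and consequently

$$a_w(\vartheta)+\{w^\dagger F(u,\vartheta)w\}^{1/2}\le C(1+m|\vartheta-\theta|)N(w).\tag{B.3}$$

Apply the splitting used for (B.1) to the untruncated sum $D_0$, and combine it with (B.2). For $|u-u'|\le T^{-1}$ and $|\theta-\theta'|\le T^{-2}$, this gives

$$|\{w^\dagger F(u,\theta)w\}^{1/2}-\{w^\dagger F(u',\theta')w\}^{1/2}|\le C\eta|w|_1.\tag{B.4}$$

**Step 2: decomposition.** We use a martingale version of the classical decomposition of the periodogram of a linear process (Brockwell and Davis (1991), Section 10.3). Let

$$S(\vartheta)=\frac1{\sqrt M}\sum_{t\in I}X_te^{\iota t\vartheta},\qquad V(\vartheta)=\frac1{\sqrt M}\sum_{s\in I}D_s(\vartheta)e^{\iota s\vartheta},\qquad R=S-V.$$

To pass from $S_j$ to $V_j$, replace $X_t$ by $X_t(u)$, drop the lags $k>m$, and shift the summation range of lag $k$ by $k$. In $L^2$ these operations cost at most $C\eta$, $m^{-\alpha}$ and $\sum_{k\le m}\delta_{k,2,j}\sqrt{2k/M}$. Thus $\|R_j(\vartheta)\|\le C\eta$.

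Let $W(x)=(2\pi)^{-1}\sum_lK_le^{-\iota lx}$ and $\bar W(x)=m(1+m|x|)^{-4}$. As a normalized product of four Dirichlet kernels, $W$ satisfies $|W|\le C\bar W$ on $[-\pi,\pi]$. Define the Hilbert norm $[f]$ by

$$[f]^2=\int\bar W(\vartheta-\theta)|f(\vartheta)|^2\,d\vartheta.$$

By (B.3) and the bound on $R_j$,

$$\mathbb E[w^\dagger V]^2\le CN(w)^2,\qquad\mathbb E[w^\dagger R]^2\le C\eta^2|w|_1^2.\tag{B.5}$$

Put $Q(w)=\int W(\vartheta-\theta)|w^\dagger V(\vartheta)|^2d\vartheta$. The same integral with $S$ in place of $V$ equals $2\pi w^\dagger\hat Fw$. Hence

$$|2\pi w^\dagger\hat Fw-Q(w)|\le C[w^\dagger R]\big([w^\dagger V]+[w^\dagger R]\big).\tag{B.6}$$

The function $a_w^2$ is a trigonometric polynomial of degree at most $m$, and $K_l=1$ for $|l|\le m$. So $\mathbb EQ(w)=a_w(\theta)^2$. From (B.2), (B.5) and (B.6),

$$|\mathbb EQ(w)-2\pi w^\dagger Fw|+|w^\dagger(\mathbb E\hat F-F)w|\le C(\eta/\sigma)N(w)^2.\tag{B.7}$$

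**Step 3: reduction to a grid.** Consider the $8T^3$ points $(t/T,\,2\pi i/(8T^2))$. Suppose that (4.1) holds at all of them, with some $\delta$ between $\eta/\sigma$ and a constant. By polarization, $|\hat F|_\infty\le C$ on the grid.

The entries of $\hat F(u,\cdot)$ are trigonometric polynomials of degree less than $T$. By Bernstein's inequality they are bounded by $C$ everywhere. They therefore change by at most $C/T\le C\delta\sigma^2$ between adjacent grid frequencies. Since $\hat F(u,\cdot)=\hat F(t_u/T,\cdot)$, (B.4) shows that (4.1) holds everywhere with $C\delta$ in place of $\delta$.

It thus suffices to prove (4.1) at a fixed point, with failure probability at most $T^{-4}/8$.

**Step 4: the Gaussian case.** Replace the finite family consisting of the $X_t$ and the $\mathcal P_sX_{s+k}(u)$ by a centered Gaussian family with the same covariances. This changes neither the law of $\hat F$ nor any second moment used above.

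Let $f$ be a centered Gaussian element of a finite-dimensional real Hilbert space with norm $[\cdot]$. Let $\varsigma^2$ be the operator norm of its covariance, and let $A$ be self-adjoint with norm at most one. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives, with probability at least $1-2e^{-x}$,

$$|\langle f,Af\rangle-\mathbb E\langle f,Af\rangle|\le C\big\{\varsigma\sqrt{x\,\mathbb E[f]^2}+\varsigma^2x\big\}.\tag{B.8}$$

For $f=w^\dagger V$, take a test function $\varphi$ with $[\varphi]\le1$. The $D_s$ are orthogonal and have the same covariances. Parseval's identity and (B.3) therefore give

$$\mathbb E\Big|\int\bar W(\vartheta-\theta)\,\bar\varphi\,w^\dagger V\,d\vartheta\Big|^2\le\frac{2\pi}M\int\bar W(\vartheta-\theta)^2|\varphi|^2a_w^2\,d\vartheta\le\frac{Cm}MN(w)^2.\tag{B.9}$$

So $\varsigma^2\le C(m/M)N(w)^2$. For $f=S_j$, the first bound in (B.1) similarly gives $\varsigma^2\le Cm/M$. Since $N(e_j)\le C$, the same is true for $f=R_j$. By (B.5), (B.8) and a union bound over $j$, with probability at least $1-T^{-4}/16$,

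$$[w^\dagger R]\le|w|_1\max_j[R_j]\le C\eta|w|_1\qquad\text{for all }w.\tag{B.10}$$

Let $\Delta(w)$ denote either of the Hermitian forms $Q(w)-\mathbb EQ(w)$ and $[w^\dagger V]^2-\mathbb E[w^\dagger V]^2$. We control $\Delta$ by Maurey's empirical method (Pisier (1981)), which Oliveira (2016) used in a similar way.

Put $k=\lceil\sigma^{-2}\rceil+1$. Let $\mathcal Z$ be the set of averages of $k$ vectors from $\{\pm e_j,\pm\iota e_j:j\le p\}$, with repetitions allowed. Then $|\mathcal Z|\le(4p)^k$. Apply (B.8) with $x=C\ell/\sigma^2$, and note that $xm/M\le C\eta^2/\sigma^2$. By (B.5) and (B.9), with probability at least $1-T^{-4}/16$, both forms satisfy

$$|\Delta(z)|\le C(\eta/\sigma)N(z)^2\qquad\text{for all }z\in\mathcal Z.$$

Now let $|w|_1=1/2$. There is a random vector $y$ with values in $\{\pm e_j,\pm\iota e_j\}$ and mean $w$. Let $z$ be the average of $k$ independent copies of $y$. Writing $\mathbb E'$ for expectation over these vectors only,

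$$\mathbb E'\Delta(z)=(1-k^{-1})\Delta(w)+k^{-1}\mathbb E'\Delta(y).$$

The same identity for the form $w^\dagger Fw$ gives

$$\mathbb E'N(z)^2\le w^\dagger Fw+2\sigma^2\le8N(w)^2.$$

Also $y\in\mathcal Z$ and $k^{-1}N(y)^2\le C\sigma^2\le CN(w)^2$. Hence $|\Delta(w)|\le C(\eta/\sigma)N(w)^2$, and by homogeneity this holds for all $w$. In particular, $[w^\dagger V]\le CN(w)$. Together with (B.6), (B.7) and (B.10), this proves (i).

**Step 5: finite moments.** Put $y=\ell^2(pT)^{1/q}\eta$, so that $T^{8/q}y\le\sigma$ by assumption. Let $\mathcal W=\{w:N(w)\le\sigma\}$, a subset of the unit $\ell_1$ ball. Define

$$h^\pm=\tfrac12\big(m^{-1/2}\,\mathbf 1_{\{-4m,\dots,4m\}}*\mu\ \pm\ m^{1/2}\mu*\mu\big).$$

These sequences are symmetric and supported in $[-5m,5m]$. They satisfy $|h^\pm|_2\le C$, and the squared moduli of their Fourier transforms are at most $C\bar W$. Moreover, $K=h^+*h^+-h^-*h^-$. For $h=h^\pm$, put

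$$J_r=\sum_{t\in I}h_{t-r}X_te^{\iota t\theta},\qquad Q_h(w)=\frac1M\sum_r|w^\dagger J_r|^2.$$

At most $11M$ of the $J_r$ are nonzero, and $2\pi w^\dagger\hat Fw=Q_{h^+}(w)-Q_{h^-}(w)$. By (B.7) and homogeneity, it suffices to show that, with probability at least $1-T^{-4}/16$,

$$\sup_{\mathcal W}|Q_h-\mathbb EQ_h|\le CT^{8/q}\sigma y.\tag{B.11}$$

Define $\tilde J_r$ and $\tilde Q_h$ by replacing $X_t$ with $\mathbb E(X_t|\varepsilon_{t-m},\dots,\varepsilon_t)$, as in Liu and Wu (2010). For fixed $k$, the variables

$$\mathbb E(X_{tj}|\varepsilon_{t-k},\dots,\varepsilon_t)-\mathbb E(X_{tj}|\varepsilon_{t-k+1},\dots,\varepsilon_t)$$

are reversed martingale differences in $t$, with $L^q$ norms at most $\delta_{k,q,j}$. Burkholder's inequality gives $\|\tilde J_{rj}\|_q\le C$ and $\|J_{rj}-\tilde J_{rj}\|_q\le C\eta$. Consequently,

$$\Big\|\sup_{\mathcal W}|Q_h^{1/2}-\tilde Q_h^{1/2}|\Big\|_q\le Cp^{1/q}\eta,\qquad\sup_{\mathcal W}|(\mathbb EQ_h)^{1/2}-(\mathbb E\tilde Q_h)^{1/2}|\le C\eta.\tag{B.12}$$

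Within a residue class $\mathcal C$ modulo $12m$, the $\tilde J_r$ are independent. If $[r-5m,r+5m]\cap\mathbb Z\subset I$, then (B.1) and (B.3) give $\mathbb E|w^\dagger\tilde J_r|^2\le C\sigma^2$ on $\mathcal W$. There are at most two other nonzero terms in $\mathcal C$, and each has second moment at most $C$. Since $\sigma^2\ge m/M$,

$$\sup_{\mathcal W}\frac mM\sum_{r\in\mathcal C}\mathbb E|w^\dagger\tilde J_r|^2\le C\sigma^2.\tag{B.13}$$

We use the chaining estimate of Rudelson and Vershynin (2008) in the following form. For fixed $z_1,\dots,z_n\in\mathbb C^p$ with $|z_r|_\infty\le B$, and independent random signs $\epsilon_r$,

$$\mathbb E\sup_{\mathcal W}\Big|\sum_r\epsilon_r|w^\dagger z_r|^2\Big|\le CB\log^2(2np)\,\sup_{\mathcal W}\Big(\sum_r|w^\dagger z_r|^2\Big)^{1/2}.$$

This is Dudley's bound in the metric $\max_r|(w-w')^\dagger z_r|$. By Maurey's method and a volume bound, the entropy of the unit $\ell_1$ ball at radius $xB$, $0<x\le1$, is at most $C\min\{x^{-2}\log^2(2np),\,p\log(3/x)\}$.

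Let

$$Z_{\mathcal C}=\frac mM\sup_{\mathcal W}\Big|\sum_{r\in\mathcal C}\big(|w^\dagger\tilde J_r|^2-\mathbb E|w^\dagger\tilde J_r|^2\big)\Big|.$$

Apply symmetrization, the Kahane–Khintchine inequality, the chaining estimate and Hölder's inequality, in that order. Since $\|\max_r|\tilde J_r|_\infty\|_q\le C(pT)^{1/q}$ and $\sqrt{m/M}\le\eta$, (B.13) gives

$$\|Z_{\mathcal C}\|_{q/2}\le Cy\,(\|Z_{\mathcal C}\|_{q/2}+\sigma^2)^{1/2}.$$

Thus $\|Z_{\mathcal C}\|_{q/2}\le C\sigma y$. Summing over the $12m$ classes yields

$$\Big\|\sup_{\mathcal W}|\tilde Q_h-\mathbb E\tilde Q_h|\Big\|_{q/2}\le C\sigma y.$$

Markov's inequality, together with (B.12) and (B.13), now gives (B.11). ∎

## APPENDIX C: PROOFS OF THE REMAINING RESULTS

**Proof of Proposition 4.2.** Keep the notation $N(w)^2=w^\dagger Fw+\sigma^2|w|_1^2$. Each column $v_j=\Omega e_j$ satisfies $N(v_j)^2\le2\omega$.

To prove feasibility, minimize

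$$L(w)=w^\dagger\hat Fw-2\operatorname{Re}w_j+2\lambda|w|_1$$

over the compact set $|w|_1\le2\kappa$. By (4.1) and $\lambda\kappa=5\delta\omega$,

$$L(v_j)\le-\Omega_{jj}+12\delta\omega.$$

For every $w$,

$$(1-\delta)w^\dagger Fw-2\operatorname{Re}w_j\ge-\frac{\Omega_{jj}}{1-\delta}\ge-\Omega_{jj}-2\delta\omega.$$

On the boundary $|w|_1=2\kappa$, this gives

$$L(w)\ge-\Omega_{jj}-2\delta\omega-4\delta\omega+20\delta\omega=-\Omega_{jj}+14\delta\omega.$$

So a minimizer $w^*$ lies in the interior. Perturbing one coordinate of $w^*$ in an arbitrary complex direction shows that $|\hat Fw^*-e_j|_\infty\le\lambda$. Hence (3.4) is feasible, and every solution $\hat w$ has $|\hat w|_1\le2\kappa$.

Write $\hat w^\dagger F\hat w=\omega x^2$ with $x\ge0$. Then $|\hat w_j|=|v_j^\dagger F\hat w|\le\omega x$. By (4.1) and feasibility,

$$\tfrac12\omega x^2-2\omega\le\hat w^\dagger\hat F\hat w\le|\hat w_j|+2\kappa\lambda\le\omega x+5\omega.$$

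It follows that $x\le5$ and $N(\hat w)^2\le29\omega$.

Since $N$ is a norm, polarization of (4.1) gives $|v^\dagger(\hat F-F)w|\le2\delta N(v)N(w)$. Therefore

$$|\hat w_i-\Omega_{ij}|=|v_i^\dagger(F-\hat F)\hat w+v_i^\dagger(\hat F\hat w-e_j)|\le2\sqrt{58}\,\delta\omega+5\delta\omega\le21\delta\omega.\qquad∎$$

**Proof of Theorem 3.2.** If $\delta>1/2$, the error is at most $\omega$. Otherwise, for large $C_0$, we have $4\eta\le\sigma$. By (2.2), the stated choices satisfy $1\le M\le T$ and $m\ell/M\le4\eta^2$. They also satisfy $m^{-\alpha}\le\eta$, $(\mathcal KM/T)^{2\alpha/(2\alpha+1)}\le\eta$ and $m\ge1/\nu(\sigma)$. Thus $\eta_{m,M}\le4\eta\le\sigma$. Apply Theorem 4.1, and then Proposition 4.2 at every $(u,\theta)$. ∎

**Proof of Corollary 3.3.** The first claim combines Theorems 3.1 and 3.2(i). The rate depends on $\eta(\sigma)$ only through $\eta(\sigma)\wedge\sigma$, so it suffices to consider (2.2) for $\eta\le\sigma$. In that range, $\eta^{1/\alpha}\le\nu$ if $\alpha<1$, and the time bandwidth equals $\eta^{1+1/(2\alpha)}$ if $\mathcal K=1$. Substituting $\sigma=\kappa^{-1/2}$ gives the table. ∎
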